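# Fair Regression over Arbitrary Groups: The Cost of One Regression and One Audit

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how much data is needed to make a real-valued predictor fair to every group in a given family, when the groups may be small, overlapping and exponentially numerous. We consider statistical parity, bounded group loss and minimax fairness, and let the learner choose whom to sample. We prove that for every model class and every family of groups, the sample complexity is at most the *sum* of two quantities, up to logarithmic factors. The first is the standard sample size for unconstrained regression. The second is the number of samples that the best possible auditor needs to measure one fixed predictor on all the groups. The bound has no other dependence on the number or sizes of the groups, and our algorithm is a reduction to standard supervised learning oracles. If the learner must also report its loss on each group, the bound is optimal for every VC class and every family. Finally, we show that the sum depends on randomized predictions. With $k$ groups and VC dimension $d$, randomized predictors attain statistical parity from $\tilde O((d+k)/\varepsilon^2)$ samples, whereas deterministic predictors of any form require $\Omega(dk/\varepsilon^2)$.

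## 1 Introduction

Scores used in lending, education and criminal justice are expected to treat protected groups fairly. Agarwal, Dudík and Wu (2019) showed how to train such scores by reduction to standard learning problems. Their guarantee for a group becomes meaningful once that group alone supplies enough data to fit the model. They also observed that the remedy for unfairness is often to gather more data. This raises a basic question: how much more, and from whom?

The question is most pressing when groups are formed by combining attributes such as race, gender and age (Kearns et al., 2018; Hébert-Johnson et al., 2018). Two answers are known. For a class of dimension $d$, sampling from the population costs about $d/(p_{\min}\varepsilon^2)$ examples, where $p_{\min}$ is the mass of the smallest group. Sampling from $k$ groups on demand costs about $(d+k)/\varepsilon^2$ for minimax fairness (Zhang et al., 2024; Peng, 2024). The first bound pays for the model many times over. The second pays separately for each group, however much the groups overlap.

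This paper gives one answer for all families of groups. Let $\mathsf{Reg}$ be the sample size that the usual Rademacher bound requires for unconstrained regression. Let $\mathsf{Aud}$ be the number of samples that an optimal, possibly adaptive, auditor needs to estimate the mean of one bounded quantity on every group. We show that fair regression can be solved with

$$\tilde O(\mathsf{Reg}+\mathsf{Aud})$$

samples, at a polylogarithmic loss in accuracy (Theorem 2). Thus, a fairness requirement that we can afford to measure on one model is also one that we can afford to enforce over a whole model class. Neither term can be removed if the learner must report its group losses (Theorem 3).

Like earlier reductions, ours returns a randomized predictor, and we prove that this is essential. Under statistical parity, and also in minimax classification, deterministic predictors need $\Omega(dk/\varepsilon^2)$ samples even when they may lie outside the class (Theorem 4).

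Several prior works study on-demand sampling. Blum et al. (2017) introduced it for realizable problems, and Abernethy et al. (2022) applied it to minimax fairness. Haghtalab et al. (2022) obtained an additive bound for finite classes, and their game dynamics can also be combined with importance-sampling audits. The closest results are those of Zhang et al. (2024) and Peng (2024), who handle infinite classes and thereby answer a question of Awasthi et al. (2023). Their $(d+k)/\varepsilon^2$ bound corresponds to the auditor that examines each group separately. Multi-group learning (Rothblum and Yona, 2021; Tosh and Hsu, 2022; Okoroafor, 2026) allows overlapping groups, but competes with a different predictor on each one.

The need for randomization has been examined by Cotter et al. (2019), and Noarov and Roth (2026) show that it has no statistical benefit in multicalibration. In minimax classification, Zhang et al. (2024) prove an $\Omega(dk/\varepsilon^2)$ bound for learners that must return a member of the class. For unrestricted deterministic classifiers, Larsen et al. (2024) prove computational hardness. To our knowledge, the sample complexity in that case was open.

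Our analysis has two parts. First, we convert any adaptive auditor into a fixed importance-sampling design of nearly the same cost. This uses a direct-sum argument in the style of information complexity (Bar-Yossef et al., 2004) and a duality of covering numbers in the style of Bourgain et al. (1989). Second, we convert a design into a learner. From Zhang et al. (2024) we take the idea of reusing training data and bounding the pointwise maximum of the group weights played. They bound this maximum by analyzing the trajectory of Hedge. We instead charge a *toll* whenever the maximum grows, much as in online covering (Buchbinder and Naor, 2009), which works for any geometry of groups.

**Usage guidelines.** Our results assume that the composition of each group is known and that data can be requested by attribute value. The algorithm makes few oracle calls, but it samples in many rounds, and its bookkeeping ranges over all groups and attribute values. We do not claim that the design for an arbitrary family can be computed efficiently.

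## 2 Problem Formulation

An example is a triple $(X,A,Y)$ with features $X\in\mathcal X$, protected attributes $A\in\mathcal A$ and label $Y\in[0,1]$. We call the elements of $\mathcal A$ *strata*. The population law of $A$ is known. The law $D_a$ of $\xi=(X,Y)$ given $A=a$ is unknown, and the learner may adaptively choose strata $a$ and draw from $D_a$.

A *group* $g\in\mathcal G$ is a known probability vector $\mu_g$ on $\mathcal A$. We write $\mathbb E_g$ and $\mathbb P_g$ for the mixture $\sum_a\mu_g(a)D_a$, and omit the subscript for the population. Both $\mathcal A$ and $\mathcal G$ are finite, but our main sample bound involves neither cardinality.

Predictors come from a class $\mathcal F$ of functions $\mathcal X\to[0,1]$. The loss $\ell(y,u)\in[0,1]$ is 1-Lipschitz in $u$. We make the usual measurability assumptions.

**Example 1 (Disjoint groups).** There are $k$ strata, each of which is a group. This is the setting of Agarwal et al. (2019) and of multi-distribution learning.

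**Example 2 (Intersectional groups).** Each group is the population conditioned on a subset of $\mathcal A$. The subsets have mass at least $p_{\min}$ and form a class of VC dimension $v\ge1$.

**Example 3 (Label acquisition).** The strata are the members of an unlabeled pool, and drawing from $D_a$ means paying for a label. The groups are arbitrary reweightings of the pool.

### 2.1 Fairness Definitions

For a predictor $f$, let

$$\mathrm{loss}(f)=\mathbb E[\ell(Y,f(X))],\qquad \mathrm{loss}_g(f)=\mathbb E_g[\ell(Y,f(X))],$$

$$\gamma_{g,z}(f)=\mathbb P_g[f(X)\ge z]-\mathbb P[f(X)\ge z].$$

These extend linearly to randomized predictors $Q\in\Delta(\mathcal F)$. Fix slacks $\zeta_g\in[0,1]$.

**Definition 1 (Statistical parity, SP).** $Q$ satisfies SP if $|\gamma_{g,z}(Q)|\le\zeta_g$ for all $g\in\mathcal G$ and $z\in[0,1]$.

**Definition 2 (Bounded group loss, BGL).** $Q$ satisfies BGL if $\mathrm{loss}_g(Q)\le\zeta_g$ for all $g\in\mathcal G$.

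Both definitions condition on the group, so violations on small groups are not discounted.

### 2.2 Fair Regression

Under SP or BGL, an *$\varepsilon$-solution* is a predictor that violates each constraint by at most $\varepsilon$ and has loss at most $\mathrm{loss}(Q^\star)+\varepsilon$ for every feasible $Q^\star\in\Delta(\mathcal F)$. If there is no feasible $Q^\star$, the answer *null* is also allowed. In the *minimax* problem, an $\varepsilon$-solution minimizes $\max_g\mathrm{loss}_g(Q)$ over $\Delta(\mathcal F)$ to within $\varepsilon$.

An *$\varepsilon$-report* for $Q$ estimates every $\mathrm{loss}_g(Q)$ to within $\varepsilon$.

## 3 Supervised Learning Oracles and Auditors

**(1) Learning oracles.** We use the oracles of Agarwal et al. (2019). For BGL and minimax fairness, the oracle minimizes $\sum_iW_i\,\ell(Y_i,f(X_i))$ over $\mathcal F$, with weights $W_i\ge0$. For SP, it performs cost-sensitive classification over the class $\mathcal H$ of functions $h_f(x,z)=\mathbf 1\{f(x)\ge z\}$.

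**(2) The cost of regression.** For a function class $\Psi$ and independent uniform signs $\sigma_i$, let

$$R_n(\Psi)=\sup_{u_1,\dots,u_n}\mathbb E\sup_{\psi\in\Psi}\frac1n\sum_{i}\sigma_i\psi(u_i).$$

Let $\mathsf{Reg}(\alpha)$ be the least $n\ge\alpha^{-2}$ with $R_n(\mathcal F)\le\alpha$. Under SP, we replace $\mathcal F$ by $\mathcal H$. If $\mathcal F$ has pseudo-dimension $d\ge1$, then $\mathsf{Reg}(\alpha)=O(d/\alpha^2)$ in both cases.

**(3) The cost of auditing.** An auditor faces an unknown *signal* $\theta\in[-1,1]^{\mathcal A}$. It queries strata adaptively, and a query to $a$ returns an independent sign with mean $\theta(a)$. It has *accuracy* $\alpha$ if, for every $\theta$, with probability at least $9/10$ it estimates all the averages $\langle\mu_g,\theta\rangle$ to within $\alpha$. Let $\mathsf{Aud}(\alpha)$ be the smallest query budget of such an auditor. This quantity depends only on the groups.

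In Example 1, $\mathsf{Aud}(\alpha)=O(k\ln(2k)/\alpha^2)$. In Example 2, relative deviation bounds (Li et al., 2001) give $\mathsf{Aud}(\alpha)=O(v\ln(2/p_{\min})/(p_{\min}\alpha^2))$.

## 4 Fair Regression at the Cost of One Audit

We first replace the auditor by a fixed sampling design. We then express fair regression as a feasibility problem, which we solve by repeated calls to the learning oracle.

### 4.1 From Auditors to Sampling Designs

A *Poisson sample of intensity* $q\in\mathbb R_+^{\mathcal A}$ contains, independently for each $a$, a $\mathrm{Poisson}(q(a))$ number of examples from $D_a$. Given vectors $\tilde\mu_g$, define

$$Z_s(g)=\sum_i\sigma_i\,\frac{\tilde\mu_g(a_i)}{q(a_i)},$$

where the $a_i$ are the strata of a Poisson sample of intensity $sq$. The sum of independent copies of $Z_s$ and $Z_{s'}$ has the law of $Z_{s+s'}$.

**Definition 3 (Design).** The pair $(q,\tilde\mu)$ is an *$\omega$-design* if $0\le\tilde\mu_g\le2q$ and $\|\tilde\mu_g-\mu_g\|_1\le\omega$ for all $g$, and

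$$\mathbb E\exp\Bigl(\max_gZ_1(g)_+/\omega\Bigr)\le e.$$

A design estimates all group averages to within $O(\omega)$ by importance weighting (Lemma 3). Hence the next theorem says that adaptivity is of little use in auditing.

**Theorem 1.** *For every family of groups and every $\alpha\in(0,1/2]$, there is an $\omega$-design with $\|q\|_1\le49\,\mathsf{Aud}(\alpha)$ and $\alpha\le\omega=O\bigl(\alpha\ln^3(\mathsf{Aud}(\alpha)/\alpha)\bigr)$.*

### 4.2 Reduction to Feasibility

Fix an $\omega$-design. Consider statistics $\psi_j(f,\xi)\in[0,1]$ for $j=1,\dots,M$ and known offsets $b_{g,j}(f)\in[-1,3]$. The *violations* of $f$ are

$$V_{g,j}(f)=\sum_a\tilde\mu_g(a)\,\mathbb E_{\xi\sim D_a}[\psi_j(f,\xi)]-b_{g,j}(f).$$

From now on, $g$ also ranges over two dummy groups with $\tilde\mu_g=0$. One of them carries the objective. The other, called the *idle group*, has $b_{g,j}=0$. We seek a $Q$ whose violations are all small.

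Under BGL, the only statistic is the loss. Under SP, the statistics are threshold indicators and their complements. Appendix E gives the details.

Let $\Psi$ be the class of maps $(\xi,j)\mapsto\psi_j(f,\xi)$ with $f\in\mathcal F$. We choose an integer $n$ as follows.

**Assumption 1.** We have $n\ge\max\{\|q\|_1,\omega^{-2}\}$ and $R_{n_0}(\Psi)\le\omega$ for some $n_0\le n$. Moreover, $\omega\le1/L$, where $L=\lceil\log_2n\rceil+2$.

In particular, $\|\tilde\mu_g\|_1\le2$ and $|V_{g,j}|\le3$.

### 4.3 A Reusable Training Sample

For a distribution $\rho$ over pairs $(g,j)$, write

$$V(\rho,f)=\sum_{g,j}\rho(g,j)V_{g,j}(f),\qquad \nu_j=\sum_g\rho(g,j)\tilde\mu_g,\qquad \nu=\sum_j\nu_j.$$

We need an estimate of $V(\rho,f)$ that is valid for all $\rho$ and $f$ at once, yet reads little data for any one $\rho$. To get it, we cut $\nu$ into horizontal layers.

Let $\tau_0=0$ and $\tau_l=2^{l-1}q/n$ for $l=1,\dots,L$, so that $\tau_L\ge2q\ge\nu$. For $0\le l<L$, *batch $l$* is an independent Poisson sample of intensity $q_l=n(\tau_{l+1}-\tau_l)$. An example $\xi_i$ from stratum $a_i$ in batch $l$ receives the weight

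$$u_i(\rho)=\frac1n\,\mathrm{clip}_{[0,1]}\!\left(\frac{\nu(a_i)-\tau_l(a_i)}{\tau_{l+1}(a_i)-\tau_l(a_i)}\right).$$

With the convention $0/0=0$, set

$$\hat V(\rho,f)=\sum_iu_i(\rho)\sum_j\frac{\nu_j(a_i)}{\nu(a_i)}\psi_j(f,\xi_i)-\sum_{g,j}\rho(g,j)b_{g,j}(f).$$

The expected total weight in stratum $a$ is $\nu(a)$, so the estimate is unbiased. It reads batch $l$ in stratum $a$ only when $\nu(a)>\tau_l(a)$.

**Lemma 1.** *Under Assumption 1, $\mathbb E\sup_{\rho,f}|\hat V(\rho,f)-V(\rho,f)|=O(\omega\ln^2(Mn))$.*

### 4.4 Algorithm and Generalization Bounds

The algorithm keeps a score $S(g,j)$ for each constraint and derives $\rho$ from a potential. The potential anticipates future sampling noise, as in the relaxations of Rakhlin et al. (2012). Let

$$\beta=\frac{\ln(|\mathcal G|+2)}{\omega},\qquad T=\Bigl\lceil\frac{54\beta}{\omega}\Bigr\rceil,\qquad \eta=\frac1{10\beta},\qquad \mathrm{smax}_g\,x_g=\frac1\beta\ln\sum_ge^{\beta x_g},$$

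$$\Phi_t(S)=\omega\ln\sum_j\mathbb E\exp\Bigl(\frac1\omega\,\mathrm{smax}_g\bigl[S(g,j)+Z_{2-2t/T}(g)\bigr]\Bigr).$$

The gradient of $\Phi_t$ is a probability vector. The algorithm also keeps a cap $c(a)$, which records how much training data it has bought in stratum $a$.

> **Algorithm 1: Fair regression with tolls**
>
> Set $S=0$ and $c=q/n$. For $t=1,\dots,T$, do the following. Throughout, $\rho=\nabla\Phi_{t-1}(S)$ for the current $S$, and $\nu$ is derived from $\rho$.
>
> 1. *Charge tolls.* While some $a$ has $\nu(a)>c(a)$, multiply $c(a)$ by $1+\eta/\omega$ and subtract $\eta\tilde\mu_g(a)$ from every $S(g,j)$.
> 2. *Buy data.* For each $(a,l)$ with $\tau_l(a)<c(a)$, draw the part of batch $l$ in stratum $a$, unless it has been drawn already.
> 3. *Best response.* Call the oracle to find $f_t\in\arg\min_f\hat V(\rho,f)$.
> 4. *Audit.* Draw a fresh Poisson sample $(a_i,\xi_i)$ of intensity $q/T$, and add to $S(g,j)$ the quantity
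> $$\hat v_t(g,j)=\sum_i\frac{\tilde\mu_g(a_i)}{q(a_i)}\psi_j(f_t,\xi_i)-\frac{b_{g,j}(f_t)}T.$$
>
> Return the uniform distribution $\hat Q$ on $f_1,\dots,f_T$.

Any one group pays only $O(\omega\ln n)$ in tolls, because each cap doubles $O(\ln n)$ times. The potential, however, falls in proportion to the total growth of all the caps. This difference limits the amount of data bought.

**Lemma 2.** *Let Assumption 1 hold, and suppose some $Q^\star$ has $V_{g,j}(Q^\star)\le\omega$ for all $g,j$. With probability at least $1/2$, Algorithm 1 draws $O(n\ln^2(Mn))$ examples and $\max_{g,j}V_{g,j}(\hat Q)=O(\omega\ln^2(Mn))$.*

Combining this lemma with Theorem 1 gives our main result. All implied constants are absolute.

**Theorem 2.** *Fix any class $\mathcal F$, any family $\mathcal G$ and $\alpha,\delta\in(0,1/2]$, and let*

$$\Lambda=\ln\frac{\mathsf{Reg}(\alpha)+\mathsf{Aud}(\alpha)}{\alpha\delta}.$$

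*For each of SP, BGL and minimax fairness, there is an algorithm that draws*

$$O\Bigl(\bigl(\mathsf{Reg}(\alpha)+\mathsf{Aud}(\alpha)\bigr)\Lambda^4\Bigr)$$

*examples and, with probability at least $1-\delta$, returns an $\varepsilon$-solution and an $\varepsilon$-report with $\varepsilon=O(\alpha\Lambda^5)$. It makes $O(\Lambda^2\alpha^{-2}\ln(|\mathcal G|+2))$ oracle calls. A non-null solution is a distribution over $\mathcal F$, with predictions rounded to a grid in the case of SP.*

For pseudo-dimension $d$, the theorem gives $\tilde O((d+k)/\varepsilon^2)$ samples in Example 1. In Example 2 it gives

$$\tilde O\Bigl(\frac{d+v/p_{\min}}{\varepsilon^2}\Bigr),$$

so the size of the smallest group no longer multiplies the dimension of the model.

Both terms of Theorem 2 are needed for each individual VC class and family.

**Theorem 3.** *Let $\mathcal F$ be any $\{0,1\}$-valued class of VC dimension $d\ge1$, let $\mathcal G$ be any family, and let $\ell(y,u)=|y-u|$ and $\varepsilon\le1/32$. In each of the three problems, an algorithm that returns an $\varepsilon$-solution in $\Delta(\mathcal F)$ and an $\varepsilon$-report with probability at least $9/10$ needs $\Omega\bigl(d/\varepsilon^2+\mathsf{Aud}(16\varepsilon)\bigr)$ examples.*

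Theorems 2 and 3 differ only by logarithmic factors in sample size and accuracy. The audit term in Theorem 3 relies on the report. Without a report it is still necessary for disjoint groups in the minimax problem (Haghtalab et al., 2022), but we do not claim this for every family.

## 5 Fair Regression with Deterministic Predictors

Under BGL with a convex loss, we can replace $\hat Q$ by its mean prediction, so a deterministic predictor costs nothing extra. Averaging does not preserve statistical parity, and it does not produce a classifier. We now show that nothing can take its place.

**Theorem 4.** *Let $d\ge16$, $k\ge6$ and $\varepsilon\le1/384$, and consider $k$ disjoint groups of equal mass. For each task below, there is a $\{0,1\}$-valued class $\mathcal F$ of VC dimension at most $d$ on which every algorithm with success probability $2/3$ needs $\Omega(dk/\varepsilon^2)$ examples.*

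*(a) Given that some $f^\star\in\mathcal F$ satisfies SP with zero slack, return any deterministic $f:\mathcal X\to[0,1]$ with $\sup_{g,z}|\gamma_{g,z}(f)|\le\varepsilon$ and $\mathrm{loss}(f)\le\mathrm{loss}(f^\star)+\varepsilon$ for all such $f^\star$. The loss may be $|y-u|$ or $(y-u)^2/2$.*

*(b) With binary labels and zero-one loss, return any deterministic classifier whose worst group error is within $\varepsilon$ of the best achieved by a member of $\mathcal F$.*

Uniform convergence solves both tasks with $O((d+\ln k)/\varepsilon^2)$ examples per group. So for deterministic predictors, collecting a full training set from each group is essentially optimal. The hard instances have atoms in their feature distributions, which prevents a predictor from using the features as a source of randomness.

## References

- Abernethy, Awasthi, Kleindessner, Morgenstern, Russell, Zhang. Active sampling for min-max fairness. ICML, 2022.
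- Agarwal, Dudík, Wu. Fair regression: Quantitative definitions and reduction-based algorithms. ICML, 2019.
- Alon, Ben-David, Cesa-Bianchi, Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. JACM, 1997.
- Awasthi, Haghtalab, Zhao. Open problem: The sample complexity of multi-distribution learning for VC classes. COLT, 2023.
- Bar-Yossef, Jayram, Kumar, Sivakumar. An information statistics approach to data stream and communication complexity. JCSS, 2004.
- Blum, Haghtalab, Procaccia, Qiao. Collaborative PAC learning. NeurIPS, 2017.
- Boucheron, Lugosi, Massart. *Concentration Inequalities*. Oxford, 2013.
- Bourgain, Pajor, Szarek, Tomczak-Jaegermann. On the duality problem for entropy numbers of operators. *Geometric Aspects of Functional Analysis*, 1989.
- Buchbinder, Naor. Online primal-dual algorithms for covering and packing. Mathematics of Operations Research, 2009.
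- Cotter, Gupta, Narasimhan. On making stochastic classifiers deterministic. NeurIPS, 2019.
- Haghtalab, Jordan, Zhao. On-demand sampling: Learning optimally from multiple distributions. NeurIPS, 2022.
- Hébert-Johnson, Kim, Reingold, Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. ICML, 2018.
- Kearns, Neel, Roth, Wu. Preventing fairness gerrymandering: Auditing and learning for subgroup fairness. ICML, 2018.
- Larsen, Montasser, Zhivotovskiy. Derandomizing multi-distribution learning. NeurIPS, 2024.
- Ledoux, Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- Li, Long, Srinivasan. Improved bounds on the sample complexity of learning. JCSS, 2001.
- Maurer. A vector-contraction inequality for Rademacher complexities. ALT, 2016.
- Noarov, Roth. Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557, 2026.
- Okoroafor. Sample-optimal multi-group learning with an ERM oracle. arXiv:2610.15916, 2026.
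- Peng. The sample complexity of multi-distribution learning. COLT, 2024.
- Rakhlin, Shamir, Sridharan. Relax and randomize: From value to algorithms. NeurIPS, 2012.
- Rothblum, Yona. Multi-group agnostic PAC learnability. ICML, 2021.
- Srebro, Sridharan, Tewari. Smoothness, low noise and fast rates. NeurIPS, 2010.
- Tosh, Hsu. Simple and near-optimal algorithms for hidden stratification and multi-group learning. ICML, 2022.
- Zhang, Zhan, Chen, Du, Lee. Optimal multi-distribution learning. COLT, 2024.

## A Preliminaries

We use four standard facts. Suprema range over bounded sets of vectors.

**(F1)** (Ledoux and Talagrand, 1991, proof of Theorem 4.12.) If each $\varphi_i$ is 1-Lipschitz with $\varphi_i(0)=0$, and $G$ is convex and nondecreasing, then

$$\mathbb E\,G\Bigl(\sup_x\sum_i\sigma_i\varphi_i(x_i)\Bigr)\le\mathbb E\,G\Bigl(\sup_x\sum_i\sigma_ix_i\Bigr).$$

**(F2)** (Maurer, 2016.) If $|\varphi_i(x,y)-\varphi_i(x',y')|\le|x-x'|+|y-y'|$, then

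$$\mathbb E\sup_{x,y}\sum_i\sigma_i\varphi_i(x_i,y_i)\le2\,\mathbb E\sup_x\sum_i\sigma_ix_i+2\,\mathbb E\sup_y\sum_i\sigma_iy_i.$$

**(F3)** (Boucheron et al., 2013, Theorem 6.10, and a union bound.) If all vectors in the sets $\mathcal T_1,\dots,\mathcal T_K$ have Euclidean norm at most $s$, then

$$\mathbb E\max_k\sup_{x\in\mathcal T_k}\langle\sigma,x\rangle\le\max_k\mathbb E\sup_{x\in\mathcal T_k}\langle\sigma,x\rangle+O\bigl(s\sqrt{\ln 2K}\bigr).$$

**(F4)** (Alon et al., 1997.) On $K$ points, a $[0,1]$-valued class has a sup-norm $s$-cover whose log-size is $O((1+\mathrm{fat}_{s/4})\ln^2(2K/s))$. Here $\mathrm{fat}_s$ is the largest number of points shattered with margin $s$.

We also need to compare sampling errors with the noise $Z$.

**Lemma 3.** *Let $|\psi|\le1$, and let $\hat v(g)=\sum_i\psi(\xi_i)\tilde\mu_g(a_i)/q(a_i)$ over a Poisson sample of intensity $sq$. For every convex $\Theta$,*

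$$\mathbb E\,\Theta\bigl(\pm(\hat v-\mathbb E\hat v)\bigr)\le\mathbb E\,\Theta(Z_{2s}).$$

*For an $\omega$-design and $s=1$, we have $\|\hat v-\mathbb E\hat v\|_\infty\le\omega\ln(2e^2/\delta)$ with probability at least $1-\delta$.*

*Proof.* By Jensen's inequality, we may replace $\mathbb E\hat v$ by an independent copy of $\hat v$. The difference is a sum over a Poisson sample of intensity $2sq$ with independent uniform signs. Given the examples, the expectation of $\Theta$ is even and convex in each multiplier $\psi(\xi_i)$. It therefore does not decrease when the multiplier is replaced by 1.

The second claim follows from Markov's inequality and

$$\mathbb E\exp\bigl(\max_gZ_2(g)_+/\omega\bigr)\le e^2,\tag{1}$$

which holds because $Z_2$ is a sum of two independent copies of $Z_1$. ∎

## B Proof of Theorem 1

Fix an auditor with accuracy $\alpha$ and budget $B=\mathsf{Aud}(\alpha)\ge1$. Set

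$$\Gamma=70\ln(40B/\alpha),\qquad\omega_0=80\Gamma^2\alpha,\qquad J=\lceil\log_2(49B)\rceil.$$

The KL divergence between two signs with means $x,y\in[-\frac12,\frac12]$ is at most $\frac43(x-y)^2$.

**Truncating the groups.** Let $\bar q(a)$ be the expected number of queries to $a$ under the zero signal, so $\|\bar q\|_1\le B$. For a group $g$, let $U=\{a:\mu_g(a)>2\bar q(a)\}$. Then $\bar q(U)\le1/2$.

The runs on the signals $0$ and $\mathbf 1_U$ can be coupled to coincide unless $U$ is queried. With positive probability they coincide and both succeed, so $\mu_g(U)\le2\alpha$.

Put $\mu_g'=\mu_g\mathbf 1_{U^c}\le2\bar q$. The auditor has accuracy $3\alpha$ for these truncated vectors. Define the seminorm

$$\|\theta\|_{\mathcal G}=\max_g|\langle\mu'_g,\theta\rangle|\le2\langle\bar q,|\theta|\rangle.$$

**Choosing the intensity.** Call a finite set $P\subseteq[-1/\Gamma,1/\Gamma]^{\mathcal A}$ a *packing* if its elements are more than $8\alpha$ apart in this seminorm. Let $v_P(a)$ be the average of $\theta(a)^2$ over $\theta\in P$. We claim that for any finite list of packings with $\ln|P_i|\ge3$ and any probability weights $w_i$,

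$$\sum_iw_i\ln|P_i|\le48B\,\bar v,\qquad\text{where }\bar v=\max_a\sum_iw_iv_{P_i}(a).\tag{2}$$

To prove this, we superpose many independent signals, so that the auditor cannot concentrate on any one of them. Note that $0<\bar v\le\Gamma^{-2}$, and let $m=\lfloor1/(\Gamma\bar v)\rfloor\ge1/(2\Gamma\bar v)$.

Independently for $j=1,\dots,m$, draw an index $I_j\sim w$, a uniform $\theta_j\in P_{I_j}$ and a uniform sign $s_j$. Define, stratum by stratum,

$$\Sigma=\sum_js_j\theta_j,\qquad W=\Gamma\sum_j\theta_j^2,\qquad F=\mathrm{clip}_{[-1/2,1/2]}(\Sigma)\cdot\mathrm{clip}_{[0,1]}(3-W).$$

A subscript $-j$ means that term $j$ is omitted from both sums. We run the auditor on the signal $F$. Let $\mathcal I_j$ be the mutual information between $\theta_j$ and the transcript, conditional on all indices, all signs and the other $\theta$'s.

*Upper bound on the information.* We have $|F-F_{-j}|\le|\theta_j|+\Gamma\theta_j^2/2\le\frac32|\theta_j|$. Both $F$ and $F_{-j}$ vanish where $W>4$. Hence $\sum_j(F-F_{-j})^2\le9/\Gamma$ in every stratum.

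Since $F_{-j}$ is determined by the conditioning, $\mathcal I_j$ is at most the expected KL divergence of the transcript under $F$ from the transcript under $F_{-j}$. The chain rule over the queried strata $a_1,a_2,\dots$ gives

$$\sum_j\mathcal I_j\le\frac43\,\mathbb E\sum_t\sum_j\bigl(F(a_t)-F_{-j}(a_t)\bigr)^2\le\frac{12B}\Gamma.$$

*Lower bound on the information.* Condition on $(I_j,\theta_j,s_j)$ and fix a stratum.

- The sum $\Sigma_{-j}$ is centered, has variance at most $1/\Gamma$, and has terms bounded by $1/\Gamma$. Bernstein's inequality gives $\mathbb P[|\Sigma_{-j}|>1/4]\le2e^{-\Gamma/35}$.
- The sum $W_{-j}$ has mean at most 1 and terms in $[0,1/\Gamma]$. Chernoff's bound gives $\mathbb P[W_{-j}>3/2]\le e^{-\Gamma/12}$.

Outside these two events, $F=\Sigma$. Also $|F-\Sigma|\le|\Sigma|$ and $\mathbb E\Sigma^2\le1$. By Cauchy–Schwarz, $\mathbb E|F-\Sigma|\le2e^{-\Gamma/70}$, and therefore

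$$\mathbb E\|F-\Sigma\|_{\mathcal G}\le4Be^{-\Gamma/70}=\alpha/10.$$

So with probability at least $0.8$, the auditor estimates every $\langle\mu_g',\Sigma\rangle$ to within $4\alpha$. Subtracting $\Sigma_{-j}$ then identifies $\theta_j$ within its packing. By Fano's inequality,

$$\mathcal I_j\ge\sum_iw_i\bigl(0.8\ln|P_i|-\ln2\bigr)\ge\frac12\sum_iw_i\ln|P_i|.$$

Summing over $j$ and comparing the two bounds proves (2).

By (2) and the minimax theorem, for each such list of packings there is a probability vector $\pi$ on $\mathcal A$ with $\ln|P_i|\le48B\langle\pi,v_{P_i}\rangle$ for all $i$. By compactness of the simplex, one $\pi$ works for all of them. Set $q=48B\pi+\bar q$. Then $\|q\|_1\le49B$, and every packing satisfies

$$\ln|P|\le\max\Bigl\{3,\ \max_{\theta\in P}\langle q,\theta^2\rangle\Bigr\}.\tag{3}$$

We discard the strata with $q(a)=0$, on which every $\mu'_g$ vanishes.

**From packings of signals to packings of groups.** For $r\ge1$, define

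$$\mathcal B_r=\{\vartheta:\|\vartheta\|_\infty\le1,\ \langle q,\vartheta^2\rangle\le r\},\qquad\|x\|_{(r)}=\max_{\vartheta\in\mathcal B_r}\langle x,\vartheta\rangle.$$

Then $\|x\|_{(2r)}\le2\|x\|_{(r)}$ and $\|x\|_{(2^J)}=\|x\|_1$.

For $\vartheta\in\mathcal B_1$, the transcripts under the signals $0$ and $\vartheta/2$ have KL divergence at most $1/3$, hence total variation below $1/2$. The coupling argument above gives $|\langle\mu'_g,\vartheta/2\rangle|\le6\alpha$. Thus

$$\|\mu_g'\|_{(1)}\le12\alpha\le\omega_0.\tag{4}$$

Next, suppose $\|x\|_{(r)}\le2\omega_0$ and put $t=rx/(\omega_0q)$. Since $\mathcal B_r$ is invariant under sign changes, $\langle q,|t\vartheta|\rangle\le2r$ for all $\vartheta\in\mathcal B_r$. It follows that

$$H:=\langle q,\min\{t^2,|t|\}\rangle\le4r.\tag{5}$$

Indeed, if $H>r$, then $\sqrt{r/H}\,\mathrm{clip}_{[-1,1]}(t)$ lies in $\mathcal B_r$, which gives $\sqrt{rH}\le2r$.

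*Claim.* Let $1\le r\le2^J$, and let $\mu_0$ be zero or a truncated group. Measure distances by $\|\cdot\|_{(r)}$. Any set of truncated groups that lie within $2\omega_0$ of $\mu_0$ and are pairwise more than $\omega_0$ apart has at most $e^{3r}$ elements.

For each $\mu$ in such a set, let $t=r(\mu-\mu_0)/(\omega_0q)$ and

$$\theta_\mu=\varphi(t)/\Gamma^2,\qquad\text{where }\varphi(t)=\mathrm{sign}(t)\ln(1+|t|).$$

As $|t|\le2r/\omega_0\le B/\alpha$, we have $|\theta_\mu|\le1/\Gamma$. As $\varphi(t)^2\le\min\{t^2,|t|\}$, Eq. (5) gives $\langle q,\theta_\mu^2\rangle\le r$.

Take a second element $\hat\mu$, with associated vector $\hat t$. Some $\vartheta\in\mathcal B_r$ has $\langle q,(t-\hat t)\vartheta\rangle>r$. It also satisfies $\langle q,\vartheta^2(1+|t|+|\hat t|)\rangle\le5r$. Using $\varphi'(t)=1/(1+|t|)$ and then Cauchy–Schwarz,

$$\langle\mu-\hat\mu,\theta_\mu-\theta_{\hat\mu}\rangle\ \ge\ \frac{\omega_0}{r\Gamma^2}\Bigl\langle q,\frac{(t-\hat t)^2}{1+|t|+|\hat t|}\Bigr\rangle\ >\ \frac{\omega_0}{5\Gamma^2}=16\alpha.$$

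So $\|\theta_\mu-\theta_{\hat\mu}\|_{\mathcal G}>8\alpha$. The signals $\theta_\mu$ form a packing, and (3) proves the claim.

**Chaining.** We build nested partitions of the truncated groups. At level $j$, each cell has radius at most $\omega_0$ in $\|\cdot\|_{(2^j)}$ about its center. By (4), level 0 is a single cell centered at 0. To split a cell of level $j-1$, take as new centers a maximal subset whose points are more than $\omega_0$ apart in $\|\cdot\|_{(2^j)}$. By the claim, level $j$ has at most $e^{6\cdot2^j}$ cells.

Fix $1\le j\le J$ and $r=2^j$. Let $x_{g,j}$ be the difference between the centers of $g$ at levels $j$ and $j-1$. Then $\|x_{g,j}\|_{(r)}\le2\omega_0$. With $t=rx_{g,j}/(\omega_0q)$, put $\bar x_{g,j}=x_{g,j}\mathbf 1\{|t|\le1\}$. By (5), $\|x_{g,j}-\bar x_{g,j}\|_1\le4\omega_0$.

For a Poisson sample of intensity $q$, let $X_{g,j}=\sum_i\sigma_i\bar x_{g,j}(a_i)/q(a_i)$. Again by (5),

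$$\mathbb E\,e^{rX_{g,j}/\omega_0}=\exp\bigl\langle q,(\cosh t-1)\mathbf 1\{|t|\le1\}\bigr\rangle\le e^{4r}.$$

Summing over cells gives $\mathbb E\exp(r\max_g(X_{g,j})_+/\omega_0)\le e^{11r}$. By Jensen's inequality, $\mathbb E\exp(\max_g(X_{g,j})_+/\omega_0)\le e^{11}$. With $\omega=11J\omega_0$, the inequalities of Hölder and Jensen yield

$$\mathbb E\exp\Bigl(\max_g\Bigl(\sum_jX_{g,j}\Bigr)_+\Big/\omega\Bigr)\le e.$$

Finally, let $\tilde\mu_g$ be $\sum_j\bar x_{g,j}$ clipped coordinatewise to $[0,2q]$. By (F1), clipping preserves the last bound. It does not increase the distance to $\mu_g'\in[0,2q]$, so

$$\|\tilde\mu_g-\mu_g\|_1\le4J\omega_0+\omega_0+2\alpha\le\omega.$$

Thus $(q,\tilde\mu)$ is an $\omega$-design. ∎

## C Proof of Lemma 1

For a table of numbers $\chi=(\chi_{ij})$, let

$$G(\rho,\chi)=\sum_i\sigma_iu_i(\rho)\sum_j\frac{\nu_j(a_i)}{\nu(a_i)}\chi_{ij}.$$

This is linear in $\chi$ and vanishes when $\rho$ is supported on the idle group. Write $\chi^f_{ij}=\psi_j(f,\xi_i)$. Symmetrizing as in Lemma 3, the quantity to be bounded is at most $4\,\mathbb E\sup_{\rho,f}G(\rho,\chi^f)$.

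Let $\lambda_i=q_l(a_i)$, where $l$ is the batch of example $i$, and define

$$R=\mathbb E_\sigma\max_g\sum_i\sigma_i\frac{\tilde\mu_g(a_i)}{\lambda_i},\qquad U=\sup_\rho\sum_iu_i(\rho).$$

Each $q_l$ is an integer multiple of $q$, so each batch contributes an average of independent copies of $Z_1$ to the sum in $R$. Hence $\mathbb ER\le L\omega\le1$. The weight $u_i$ is a 1-Lipschitz function of $\nu(a_i)/\lambda_i$ that vanishes at 0. Symmetrization and (F1) therefore give $\mathbb EU\le2+2\,\mathbb ER\le4$.

We now condition on the batches.

**A fixed table.** Suppose $|\chi_{ij}|\le1$. Put $x_i=\nu(a_i)/\lambda_i$ and $y_i=\sum_j\nu_j(a_i)\chi_{ij}/\lambda_i$, so that $|y_i|\le x_i$. The coefficient of $\sigma_i$ in $G$ is $\varphi_i(x_i)y_i/x_i$, where $\varphi_i(0)=0$ and $0\le\varphi_i'\le1$. On the cone $|y|\le x$, both partial derivatives of this expression lie in $[-1,1]$. So (F2) applies.

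The vectors $x$ and $y$ are linear in $\rho$, so their suprema are attained at single pairs $(g,j)$. The expected supremum for $x$ is $R$. For each fixed $j$, the one for $y$ is at most $R$, by (F1).

By Khintchine's inequality, every vector $(\tilde\mu_g(a_i)/\lambda_i)_i$ has Euclidean norm at most $2\sqrt2R$. We can thus use (F3) to maximize over $j$:

$$\mathbb E_\sigma\sup_\rho G(\rho,\chi)=O\bigl(R\sqrt{\ln2M}\bigr).\tag{6}$$

Since $u_i\le1/n$, the coefficient vector of $G(\rho,\chi)$ has Euclidean norm at most $\sqrt{U/n}$.

**Covering the tables.** For $s>\omega$, we have $\mathrm{fat}_s(\Psi)\le4n_0\omega^2/s^2$ (cf. Srebro et al., 2010). To see this, let $D$ points be shattered with margin $s$. Then $D<n_0$, as otherwise $R_{n_0}(\Psi)\ge s$. Repeat each point $\lfloor n_0/D\rfloor$ times and pad to $n_0$ points. Khintchine's inequality gives $n_0\omega\ge s\sqrt{Dn_0}/2$, as needed.

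Let $K$ be the number of entries in a table, and let $H=\ln(2(K+1)/\omega)$. Let $k^\ast$ be the least $k\ge0$ with $2^{-k}\le16\omega$. By (F4) and $n\omega^2\ge1$, the tables $\chi^f$ have a sup-norm $2^{-k}$-cover of log-size $O(4^kn\omega^2H^2)$ for each $1\le k\le k^\ast$.

Starting from the zero table, write $\chi^f$ as a sum of $k^\ast$ increments between successive covers, plus a remainder with entries at most $16\omega$ in absolute value. The entries of increment $k$ are at most $3\cdot2^{-k}$ in absolute value. Applying (6) and (F3) at each scale gives

$$\mathbb E_\sigma\sup_{\rho,f}G(\rho,\chi^f)=O\bigl(R\sqrt{\ln2M}+k^\ast\omega H\sqrt U+\omega U\bigr).$$

The batches have total intensity at most $4n^2$, so $\mathbb EK\le4Mn^2$ and $\mathbb EH^2=O(\ln^2(Mn))$. Also $k^\ast=O(\ln n)$. Taking expectations, with Cauchy–Schwarz for the middle term, completes the proof. ∎

## D Proof of Lemma 2

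**Stability of the weights.** Let $\kappa=1/(\omega\beta)\le1$ and $x_g=S(g,j)+Z_{2-2t/T}(g)$. Coordinate $(g,j)$ of $\nabla\Phi_t(S)$ equals

$$e^{-\Phi_t(S)/\omega}\ \mathbb E\Bigl[e^{\beta x_g}\Bigl(\sum_{g'}e^{\beta x_{g'}}\Bigr)^{\kappa-1}\Bigr].$$

So changing $S$ by at most $s$ in sup norm changes each coordinate by a factor within $e^{\pm3\beta s}$.

**Effect of a toll.** A toll at $a$ changes $S$ by at most $2\eta$. Along this change, the weights stay above $e^{-0.6}>1/2$ times their initial values. Hence $\Phi_{t-1}$ falls by at least $\eta\nu(a)/2\ge\eta c(a)/2$. Meanwhile $c(a)$ grows by $\eta c(a)/\omega$. Thus a toll never increases $\Phi_{t-1}(S)+\frac\omega2\|c\|_1$.

A toll requires $c(a)<\nu(a)\le2q(a)$, so $c(a)$ never exceeds $4n$ times its initial value. Each stratum is therefore tolled at most $(2\omega/\eta)\ln(4n)$ times. In particular, Step 1 terminates, and the tolls subtracted from any one score total at most $4\omega\ln(4n)$.

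**Effect of an audit.** Let $\rho_t$ be the weights used in Step 3, and condition on everything before Step 4. Then $\hat v_t$ has mean $V(f_t)/T$, where $V(f_t)$ is the vector of violations. Lemma 3, applied for each $j$, gives

$$\mathbb E\,e^{\Phi_t(S+\hat v_t)/\omega}\le e^{\Phi_{t-1}(S+V(f_t)/T)/\omega}.$$

Since $|V_{g,j}|\le3$, stability and the choice of $T$ give

$$\Phi_{t-1}\bigl(S+V(f_t)/T\bigr)-\Phi_{t-1}(S)\le\frac{V(\rho_t,f_t)+3(e^{9\beta/T}-1)}T\le\frac{V(\rho_t,f_t)+\omega}T.$$

**Putting it all together.** Let $S_t$ and $c_t$ be the values after iteration $t$. We have shown that

$$\exp\left(\frac1\omega\Bigl[\Phi_t(S_t)+\frac\omega2\|c_t\|_1-\frac1T\sum_{s\le t}\bigl(V(\rho_s,f_s)+\omega\bigr)\Bigr]\right)$$

is a supermartingale. Its initial value is at most $Me^4$, by (1), the bound $\mathrm{smax}\le\max+\omega$, and $\|c_0\|_1\le1$.

By Markov's inequality, each of the following statements fails with probability at most $1/10$.

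1. The final value of the supermartingale is at most $10Me^4$.
2. We have $\sup_{\rho,f}|\hat V-V|\le\Delta$, where $\Delta=O(\omega\ln^2(Mn))$ is ten times the bound of Lemma 1. Here we regard all batches as drawn in advance. The parts not bought have weight zero in Step 3.
3. Every coordinate of $\sum_t(V(f_t)/T-\hat v_t)$ is at most $\omega\ln(10Me^2)$. To see this, fix $j$, apply Lemma 3 conditionally for $t=T,\dots,1$, and use (1).
4. The number $N$ of examples drawn is at most $2I+3$, where $I$ is the total intensity requested. Each request reveals a fresh Poisson count, so $\mathbb E\,e^{N-(e-1)I}=1$.

Assume all four hold. Since $f_t$ is a best response, statement 2 and the existence of $Q^\star$ give $V(\rho_t,f_t)\le\omega+2\Delta$. As $\Phi_T(S)\ge\max_{g,j}S(g,j)$, statement 1 yields

$$\max_{g,j}S_T(g,j)+\frac\omega2\|c_T\|_1\le2\Delta+2\omega+\omega\ln(10Me^4).\tag{7}$$

The score of the idle group is always zero, so (7) implies $\|c_T\|_1=O(\ln^2(Mn))$. The training intensity bought in stratum $a$ is at most $2nc_T(a)$, and the audits have total intensity $\|q\|_1\le n$. Statement 4 now gives the sample bound.

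Finally, $V_{g,j}(\hat Q)$ is the sum of $S_T(g,j)$, the tolls subtracted from that score, and the error in statement 3. Each of these is at most $O(\omega\ln^2(Mn))$. ∎

## E Proof of Theorem 2

Take the design of Theorem 1, so that $\omega=O(\alpha\Lambda^3)$. Let $n_0=\mathsf{Reg}(\alpha)$ and $n=n_0+49\,\mathsf{Aud}(\alpha)$. If $\omega>1/L$, the claimed accuracy exceeds 1 for a large enough constant, and there is nothing to prove. So assume $\omega\le1/L$. Let $N=\lceil1/\alpha\rceil$ and $\mathcal Z=\{1/N,\dots,1\}$.

**Discretization.** Under SP, we follow Agarwal et al. (2019) and round predictions down to multiples of $1/N$. This changes losses by at most $\alpha$, preserves feasibility, and leaves only the constraints with $z\in\mathcal Z$. The rounded loss equals

$$\ell(y,0)+\sum_{z\in\mathcal Z}\bigl(\ell(y,z)-\ell(y,z-1/N)\bigr)h_f(x,z).\tag{8}$$

By (F1), its Rademacher complexity is at most that of $\mathcal H$.

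**Population quantities.** Draw a population sample whose size is $n_0$ times an integer of order $\Lambda$. Rademacher complexity at a multiple of $n_0$ is at most its value at $n_0$. By symmetrization and McDiarmid's inequality, with probability at least $1-\delta/4$ the empirical loss $\widehat{\mathrm{loss}}(f)$ is within $3\alpha$ of its mean for all $f$. Under SP, the same holds for $\hat{\mathbb P}[f\ge z]$ at all $z\in\mathcal Z$.

**The feasibility problems.** Fix a target $v\in\{0\}\cup\mathcal Z$.

- For BGL, the only statistic is the loss, with offset $\zeta_g$.
- For SP, the statistics are $h_f(x,z)$ and $1-h_f(x,z)$ for $z\in\mathcal Z$. Their offsets are $\hat{\mathbb P}[f\ge z]+\zeta_g+3\alpha$ and $\hat{\mathbb P}[f<z]+\zeta_g+3\alpha$.
- In both cases, the dummy group for the objective has violation $\widehat{\mathrm{loss}}(f)-v-3\alpha$.
- For minimax fairness, the only statistic is the loss, with offset $v$, and both dummy groups are idle.

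By (F1), Assumption 1 holds, with $M\le2N$. Minimizing $\hat V(\rho,\cdot)$ takes one oracle call. Under SP it is linear in $h_f$ by (8). Otherwise it is a loss with nonnegative weights, plus a constant.

Call $v$ *attainable* if some feasible $Q^\star$ has objective value at most $v$, after rounding in the case of SP. Since $\|\tilde\mu_g-\mu_g\|_1\le\omega$, Lemma 2 applies to every attainable $v$.

**Amplification and search.** For a given $v$, run Algorithm 1 independently $O(\Lambda)$ times, abandoning any run that would exceed the sample bound of Lemma 2. Estimate the violations and group losses of each output on a fresh Poisson sample of intensity $q$. By Lemma 3, all these estimates, over all targets tried, are accurate to $O(\omega\Lambda)$ with probability at least $1-\delta/4$.

Accept an output if its estimated violations are at most $C\omega\Lambda^2$, for a sufficiently large constant $C$. Every accepted output has true violations $O(\omega\Lambda^2)$. With further failure probability at most $\delta/4$, every attainable target that is tried yields an accepted output.

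Now perform binary search for the smallest accepted target. Return its output together with its estimated group losses, or null if no target is accepted. Attainable targets are never rejected, so the final target is at most the least attainable one. The result is an $\varepsilon$-solution with an $\varepsilon$-report, where $\varepsilon=O(\omega\Lambda^2)=O(\alpha\Lambda^5)$.

There are $O(\Lambda^2)$ runs in total, each using $O(n\Lambda^2)$ examples and $T$ oracle calls. The validation samples exceed $O(n\Lambda^2)$ in total with probability at most $\delta/4$, in which case we stop. ∎

## F Proof of Theorem 3

Set all slacks to 1.

**The audit term.** Let $X$ always equal a point at which $\mathcal F$ takes both values. Given an audit signal $\theta$, convert each queried sign $y$ into the label $Y=(1+y)/8$. Then $m_g:=\mathbb E_gY=(1+\langle\mu_g,\theta\rangle)/8\le1/4$.

If the output predicts 1 with probability $\pi$, its loss on $g$ is $m_g+\pi(1-2m_g)\ge m_g+\pi/2$. The same holds for the population. An $\varepsilon$-solution therefore has $\pi\le2\varepsilon$. Since $\pi$ is known, the report determines each $m_g$ to within $\varepsilon/(1-2\pi)\le2\varepsilon$. This gives an auditor of accuracy $16\varepsilon$.

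**The regression term.** This is the classical argument. Give all strata the same law, with $X$ uniform on $d$ shattered points $x_i$. Labels are binary with $\mathbb P[Y=1\mid x_i]=(1+\Delta s_i)/2$, where $\Delta=16\varepsilon$ and $s$ is uniform in $\{\pm1\}^d$.

Let $(1+\phi_i)/2$ be the mean prediction at $x_i$. The excess loss is $\frac\Delta{2d}\sum_i(1-s_i\phi_i)$. A successful algorithm thus has $\frac1d\sum_i\mathbb E[s_i\phi_i]\ge0.9\cdot\frac78-0.1>\frac12$.

Flipping $s_i$ changes the law of one example by at most $3\Delta^2/d$ in KL divergence. With $n$ examples, Pinsker's inequality gives $\mathbb E[s_i\phi_i]\le\sqrt{3n\Delta^2/(2d)}$. Hence $n=\Omega(d/\varepsilon^2)$. ∎

## G Proof of Theorem 4

We construct constraints that route one unit of flow from the root of a tree to its leaves. A randomized predictor can spread the flow thinly. A deterministic one cannot, and must find the only leaf able to absorb it.

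**The sources.** Let $m=d-1$, $K=\lfloor(k+2)/4\rfloor$ and $\Delta=192\varepsilon\le1/2$. The base domain consists of the cube $\{0,1\}^m$ and the nodes of a full binary tree with root $o$ and $K$ leaves.

For a leaf $i$ and $s\in\{0,1\}^m$, let $h_{i,s}$ equal $+1$ on the path from $o$ to $i$, and $-1$ on the other nodes. On the cube, it equals the parity $\chi_s(x)=(-1)^{\langle s,x\rangle}$. Root-to-leaf paths shatter no two nodes, so this class has VC dimension at most $m+1=d$.

Draw $(i^\star,s)$ uniformly. We define $2K-1$ *sources* of pairs $(x,y)$ with $y=\pm1$.

- For an internal node $u$ with children $u',u''$, the source is uniform on $(u,-1)$, $(u',+1)$, $(u'',+1)$ and $(o,+1)$.
- For a leaf $i$, the point $x$ is $i$, or $o$, or uniform on the cube, each with probability $1/3$. The conditional mean of $y$ is $-\Delta$ at $i$ and at $o$. On the cube it is $2\Delta\chi_s(x)\mathbf 1\{i=i^\star\}$.

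Each source has a *twin* with the same law of $x$ and an independent uniform $y$. We pad the list to length $k$ with copies of a twin.

Take any $\phi$ with values in $\{-1,0,1\}$ and $\phi(o)=1$. Put $z_u=(1+\phi(u))/2$, and let $c_s(\phi)$ be the mean of $\phi\chi_s$ on the cube. The correlation $\mathbb E[y\phi(x)]$ under the two types of source equals

$$\tfrac12(z_{u'}+z_{u''}-z_u)\qquad\text{and}\qquad\tfrac{2\Delta}3\bigl(c_s(\phi)\mathbf 1\{i=i^\star\}-z_i\bigr).$$

Both vanish for $\phi=h_{i^\star,s}$.

Suppose all these correlations are at least $-32\varepsilon$. The $z_u$ are multiples of $1/2$, so $z_{u'}+z_{u''}\ge z_u$ at every internal node. Some leaf therefore has $z_i\ge1/2$, and its source forces

$$c_s(\phi)\ge1/4.\tag{9}$$

**Task (a) implies (9).** Use the pair $(x,y)$ as the feature, and let $\mathcal F$ consist of the functions $(1+yh_{i,s}(x))/2$. Each source or twin defines a group. With probability $1/8$, the group emits a pair from that source or twin, with label $1/2$. Otherwise it emits $(o,y)$ for a uniform $y$, with label $(1+y)/2$.

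The predictor indexed by $(i^\star,s)$ equals 1 with probability $1/2$ in every group, so it satisfies SP exactly. Its absolute loss is $1/16$, and its square loss is $1/64$.

Given a successful output $f$, let

$$\phi(x)=\mathbf 1\{f(x,+1)\ge\tfrac12\}-\mathbf 1\{f(x,-1)\ge\tfrac12\}.$$

If $\phi(o)\ne1$, then $f$ has absolute loss at least $7/32$ and square loss at least $7/128$. Both are too large, so $\phi(o)=1$.

The probabilities of $f\ge1/2$ in the group of a source and the group of its twin differ by $\mathbb E[y\phi(x)]/16$. Parity bounds this difference by $2\varepsilon$ in absolute value. Hence (9) holds.

**Task (b) implies (9).** Now let $y$ be the label, and use the class $\{h_{i,s}\}$. Each group mixes its source or twin equally with the example $(o,+1)$. A classifier $\phi$ with values $\pm1$ has group error

$$\tfrac14\bigl(2-\phi(o)-\mathbb E[y\phi(x)]\bigr).$$

This is $1/4$ in every group for $h_{i^\star,s}$. For a successful $\phi$, the twins force $\phi(o)=1$. All correlations are then at least $-4\varepsilon$, so (9) holds.

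**Achieving (9) is expensive.** One draw from a group can be simulated with one draw from its source or twin. Consider an algorithm making $n\le Km/(160\Delta^2)$ draws. We may fix its internal randomness.

Let $P_0$ be the law under which all signs on the cube are uniform. Interrupt the algorithm if it tries to draw more than $10n/K$ times from the source of $i^\star$. Under $P_0$, the uninterrupted run is independent of $i^\star$, so interruption has probability at most $1/10$.

Fix $i^\star$. The likelihood ratio of the interrupted transcript against $P_0$ is $\mathcal L_s=\prod(1+2\Delta y\chi_s(x))$, where the product is over cube points drawn from the source of $i^\star$. By orthogonality of parities and successive conditioning,

$$\mathbb E_0[\mathcal L_s\mathcal L_{s'}]=1\quad(s\ne s'),\qquad\mathbb E_0[\mathcal L_s^2]\le(1+4\Delta^2)^{10n/K}\le e^{m/4}.$$

The mixture over $s$ therefore has $\chi^2$-divergence at most $2^{-m}e^{m/4}\le e^{-2m/5}$ from $P_0$. So the true probability of interruption is at most $1/10+e^{-m/5}$.

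By Parseval's identity, any $\phi$ satisfies (9) for at most 16 values of $s$. By Cauchy–Schwarz, the probability of finishing without interruption and satisfying (9) is at most $\sqrt{e^{m/4}\cdot16\cdot2^{-m}}\le4e^{-m/5}$.

Since $m\ge15$, the success probability is at most $1/10+5e^{-3}<2/3$. A successful algorithm thus needs $n>Km/(160\Delta^2)=\Omega(dk/\varepsilon^2)$ examples. ∎
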